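\documentclass[journal,letterpaper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ox}{\otimes}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\pf}[2]{\medskip\noindent{\bf Proof of #1} (#2).}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}
\title{The Communication Cost of Making\\ a Common Message Coherent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yard, Hayden and Devetak showed that a common message sent over an isometric broadcast channel can be upgraded to GHZ entanglement for free. We determine the price of this upgrade over noisy channels, in classical bits sent from one receiver to the other. When the receivers share free entanglement, we give a regularized formula for every channel. For channels that deliver an orthonormal basis perfectly to both receivers, it reduces to a single-letter formula with a quantum auxiliary system of unrestricted dimension. For a qubit that is copied and then dephased with probability $0<q<1/2$, we find the trade-off in closed form, with or without shared entanglement. The GHZ rate is zero under sublinear communication, and its maximum $1-h(q)$ costs exactly $h(q)$ bits per channel use. In between, no classical auxiliary variable is optimal. For this channel, every positive rate needs linear communication even if the receivers interact.
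\end{abstract}

\IEEEPARstart{A}{classical} code can often be run in superposition. Devetak \cite{dev} used this idea to turn private codes into quantum codes, and Yard, Hayden and Devetak \cite{yhd} applied it to a broadcast channel from Alice to Bob and Charlie. They proved that if the channel is isometric, so that nothing leaks to an environment, then a message that both receivers decode can be replaced by GHZ entanglement at the same rate. Their theorems on classical common messages \cite[Thms.~3, 4]{yhd} allow an environment. Their GHZ theorems \cite[Thms.~5, 6]{yhd} do not. The analogy with privacy suggests lifting this restriction by keeping the common message secret from the environment. We show that secrecy is not enough. The receivers may also have to communicate, and we determine how much.

The simplest example copies a qubit, $\ket{x}\mapsto\ket{x}^B\ket{x}^C$, and then flips its phase with probability $q$. At $q=0$, each use yields one GHZ state. For $0<q<1/2$, the channel still carries one common bit, of which $1-h(q)$ can be kept secret, where $h$ is the binary entropy. Write $\lambda=1-2q$ and
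\[b(y)=1-h\Big(\frac{1-y}{2}\Big).\]
We prove that GHZ states can be generated at rate $Q$, with $r$ bits per channel use sent from Bob to Charlie, if and only if
\begin{equation}
Q\leq b(\lambda y),\qquad r\geq b(y)-b(\lambda y) \label{curve}
\end{equation}
for some $0\leq y\leq 1$. In the model of \cite{yhd}, which has $r=0$, the GHZ capacity therefore falls from one to zero under arbitrarily weak noise. The usual point-to-point capacities, by contrast, are continuous \cite{ls}. Section~V of \cite{yhd} lets the receivers communicate freely and uses state merging \cite{how}. Here, state merging gives the endpoint $y=1$. At any fixed rate $0<Q<1$, time sharing with that endpoint costs on the order of $q\log(1/q)$ bits as $q\to0$, while the optimum is of order $q$.

The source of the cost is as follows. Whatever Bob has left after decoding must carry no trace of the message, even when it is combined with the environment. He can get rid of information only by passing it to Charlie, and each bit of correlation with the environment that he gives up costs one bit of communication. The part that he keeps becomes an auxiliary system $T$.

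In Section~\ref{sec:region}, we turn this observation into matching coding theorems and converses, assuming free entanglement between the receivers. The formula is regularized in general, and single-letter for a class of channels that we call copiers. In Section~\ref{sec:qubit}, we derive (\ref{curve}), which holds without shared entanglement as well, and show that $T$ must be quantum. Quantum auxiliary systems appear in \cite{yhd} only in outer bounds, and are known to be richer than classical ones \cite{bg}. In our problem they are both achievable and necessary. We also show that (\ref{curve}) is the optimal one-way trade-off for distilling dephased EPR pairs. In Section~\ref{sec:twoway}, we prove a linear lower bound on two-way communication for copiers whose environment states are pure and distinct.

Earlier work on generating GHZ states with the help of classical communication includes \cite{svw,sw,chen}, where that communication is not charged for. Pereg, Deppe and Boche \cite{pdb} study rate-limited links between the decoders of a quantum broadcast channel, for the transmission of messages. Closest to our question is the work of Devetak, Harrow and Winter \cite{dhw}, who give a regularized trade-off between one-way communication and distilled bipartite entanglement. Ambainis and Yang \cite{ay} also study the communication needed for distillation. Our results have classical counterparts in the discontinuity of the G\'acs--K\"orner common information \cite{gk} and in the communication cost of common randomness and secret keys \cite{ac,cn,tyagi}. In fact, (\ref{curve}) is also the one-way trade-off for generating a key from a doubly symmetric binary source.

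\section{Preliminaries}
\subsection{States and entropies}
We follow the notation of \cite{yhd}. Systems are finite dimensional, logarithms are to base two, and $F$ is the squared fidelity. An ensemble is written as a classical-quantum (cq) state $\bigoplus_x p(x)\rho_x$, with the label held in a classical system $X$. Sizes such as $2^{nR}$ are rounded to powers of two. A broadcast channel $\CN^{A'\to BC}$ comes with a fixed isometric extension $V^{A'\to BCE}$.

Besides strong subadditivity, we use two facts without comment: $H(X|B)\geq0$ for classical $X$, and $H(A|B)=-H(A|C)$ when $ABC$ is pure. We also need a continuity bound that does not depend on the conditioning system.
\begin{lem}[Alicki and Fannes \cite{af}]\label{lem:af}
If $\|\rho^{AB}-\sigma^{AB}\|_1\leq\delta\leq1/2$, then
\[|H(A|B)_\rho-H(A|B)_\sigma|\leq4\delta\log|A|+2h(\delta).\]
\end{lem}

\subsection{Copiers}
Fix an orthonormal basis $\{\ket x\}$ of $A'$ and set $\ket{\psi_x}^{BCE}=V\ket x$. We call $\CN$ a \emph{copier} if the states $\psi_x^B$ have mutually orthogonal supports, and so do the states $\psi_x^C$. Each receiver can then read $x$ without disturbing $\psi_x$. Since $\tr_C\ket{\psi_x}\bra{\psi_{x'}}=0$ for $x\neq x'$, every input $\rho$ satisfies
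\begin{equation}
\tr_C V\rho V^\dagger=\sum_x\bra x\rho\ket x\,\psi_x^{BE}, \label{diag}
\end{equation}
and likewise with $B$ and $C$ exchanged. Tensor powers of copiers are copiers.

A \emph{dephasing copier} is one in which Bob receives nothing but $x$, so that $\psi_x^{BE}=\ket x\bra x\ox\rho_x^E$. These are the generalized dephasing broadcast channels of \cite[Thm.~4]{yhd} for which Charlie's states are orthogonal. The \emph{qubit copier} $\CN_q$ of the introduction has
\[\ket{\psi_x}=\ket x^B\ket x^C\ket{e_x}^E,\qquad\langle e_0|e_1\rangle=\lambda=1-2q.\]

\section{GHZ region $\CG(\CN)$ for noisy channels}\label{sec:region}
The three parties wish to share the rate $Q$ GHZ state
\[\ket{\Gamma_Q}=2^{-nQ/2}\sum_{m=1}^{2^{nQ}}\ket m^G\ket m^{G_B}\ket m^{G_C}.\]
Alice prepares a state $\Upsilon^{GA'^n}$ and sends $A'^n$ through $\CN^{\ox n}$. Bob and Charlie hold a state $\Phi^{B_0C_0}$ of any size, independent of Alice. Bob applies an instrument $B^nB_0\to G_B$ with at most $2^{nr}$ outcomes and tells Charlie the outcome. Charlie then applies a channel $C^nC_0\to G_C$ that may depend on it. This is a \emph{$(Q,r,n,\epsilon)$ code} if the result has fidelity at least $1-\epsilon$ with $\Gamma_Q$. The fidelity is linear in $\Upsilon$ and in $\Phi$, so both may be taken pure.

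A pair $(Q,r)$ of nonnegative rates is \emph{achievable} if there are $(Q,r,n,\epsilon_n)$ codes with $\epsilon_n\to0$. The \emph{GHZ region} $\CG(\CN)$ is the closure of the set of achievable pairs. The \emph{unassisted region} $\CG_0(\CN)\subseteq\CG(\CN)$ is defined in the same way with $\Phi$ trivial. The GHZ codes of \cite{yhd} are unassisted codes with $r=0$, so our converses apply to them.

Our first theorem covers all channels.
\begin{theo}\label{theo:general}
Let $\CG^{(1)}(\CN)$ be the set of nonnegative pairs with
\begin{align}
Q&\leq I(U;B)-I(U;ET), \label{genQ}\\
r&\geq H(UE|C)+H(E|T)+I(U;T) \label{genr}
\end{align}
for some pure state ensemble $\{p(u),\ket{\phi_u}^{A'}\}$ and some channel $\CT^{B\to T}$. Entropies refer to
\[\sigma^{UBCE}=\bigoplus_u p(u)V\phi_uV^\dagger,\]
or to $\CT(\sigma)$ if they involve $T$. Then $\CG(\CN)$ is the closure of $\bigcup_n\frac1n\CG^{(1)}(\CN^{\ox n})$.
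\end{theo}

For copiers, neither $U$ nor the regularization is needed.
\begin{theo}\label{theo:copier}
If $\CN$ is a copier, then $\CG(\CN)$ is the closure of the set of nonnegative pairs with
\begin{equation}
Q\leq H(X|ET),\qquad r\geq H(E|T)-H(E|B) \label{single}
\end{equation}
for some state $\bigoplus_xp(x)\psi_x^{BE}$ and some channel $\CT^{B\to T}$, where $T$ may have any finite dimension.
\end{theo}
For a dephasing copier, (\ref{single}) reads
\begin{equation}
Q\leq H(X|ET),\qquad r\geq I(X;E|T), \label{deph}
\end{equation}
evaluated on $\bigoplus_xp(x)\rho_x^T\ox\rho_x^E$ with arbitrary states $\rho_x^T$. In this case we can find both ends of the trade-off explicitly.
\begin{theo}\label{theo:ends}
Let $\CN$ be a dephasing copier. The following hold for each of the regions $\CG(\CN)$ and $\CG_0(\CN)$.

(a) Let $\kappa$ be the largest number of inputs $x$ with the same state $\rho_x^E$. Then $(Q,0)$ is in the region if and only if $Q\leq\log\kappa$.

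(b) Suppose that no two of the $\rho_x^E$ have orthogonal supports. The largest GHZ rate is $Q_{\max}=\max_pH(X|E)$, and $(Q_{\max},r)$ is in the region if and only if $r\geq I(X;E)$ for some maximizing $p$.
\end{theo}
Thus, without communication, Alice can do no better than to use inputs that look exactly alike to the environment. To reach the full secret rate in case (b), Bob must send as many bits as the environment has learned.

\subsection{Coding theorems}
We combine the coherent key distillation of Devetak and Winter \cite{dw} with state redistribution. These are the two tools we need.
\begin{prop}[Random binning \cite{dwsw,rr,rk}]\label{prop:bin}
Let $\sigma^{UF}$ be a cq state, and let $g$ be a uniformly random function from sequences $u^n$ to a set of size $2^{nR}$. The following hold on average over $g$ as $n\to\infty$.

(a) If $R>H(U|F)$, a measurement on $F^n$ depending on $g(U^n)$ finds $U^n$ with vanishing error probability.

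(b) If $R<H(U|F)$, the state of $g(U^n)F^n$ has vanishing trace distance from the product of the uniform distribution and $(\sigma^F)^{\ox n}$.
\end{prop}
\begin{prop}[State redistribution \cite{dy,yd}]\label{prop:redist}
Take $n$ copies of a pure state of $SB'C'R$, where Bob holds $SB'$ and Charlie holds $C'$, and let $\delta>0$. Using $O(n)$ shared ebits, Bob can transfer $S^n$ to Charlie by sending $n(I(S;R|B')+\delta)$ classical bits. The net number of ebits consumed is at most $n(H(S|C')+\delta)$, a negative number meaning a gain. The error in the global state, including the ebits returned, vanishes as $n\to\infty$.
\end{prop}
This is the protocol of \cite{dy,yd} with its qubits teleported.

\pf{Theorem~\ref{theo:general}}{Coding theorem}
It is enough to achieve $\CG^{(1)}(\CN)$, since the result can then be applied to tensor powers. We may assume that the right side of (\ref{genQ}) is positive. For small $\delta>0$, choose independent random functions $s,m,k$ of $u^n$ with respective rates
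\begin{align*}
R_s&=H(U|B)+\delta,\\
Q&=H(U|ET)-H(U|B)-2\delta,\\
R_k&=I(U;ET)+2\delta.
\end{align*}
Then $R_s+Q<H(U|ET)$ and $R_s+Q+R_k>H(U)$. By Proposition~\ref{prop:bin}, we can fix these functions so that the following hold with vanishing error:
\begin{enumerate}
\item[(i)] a POVM $\{\Lambda^s_{u^n}\}$ on $B^n$ finds $U^n$ given $s$;
\item[(ii)] $(s,m)$ is uniform and independent of $E^nT^n$;
\item[(iii)] $(s,m,k)$ determines $U^n$.
\end{enumerate}
For the moment, let Alice announce measurement outcomes to both receivers. Each step below introduces a vanishing error in trace distance, and these errors add.

\emph{Step 1.} Alice prepares $n$ copies of $\sum_u\sqrt{p(u)}\ket u^A\ket{\phi_u}^{A'}$, transmits $A'^n$, and measures and announces $s$. Bob applies the isometry $\sum_{u^n}\ket{u^n}^{U_B^n}\ox\sqrt{\Lambda^s_{u^n}}$. Compare the result with the ideal state in which $U_B^n$ is an exact copy of $A^n$ and nothing else has changed. Since $\sqrt\Lambda\geq\Lambda$, the average overlap is at least the success probability in (i). We therefore continue with the ideal state. The next step does not use $s$, so in analyzing it we may postpone Alice's measurement.

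\emph{Step 2.} Bob makes another copy $U_C$ of each $u$ and applies an isometric extension $B\to TD$ of $\CT$. This gives $n$ copies of a pure state
\[\sum_u\sqrt{p(u)}\ket u^A\ket u^{U_B}\ket u^{U_C}\ket{\chi_u}^{TDCE}.\]
He transfers $S=U_CD$ to Charlie by Proposition~\ref{prop:redist}, with $B'=U_BT$, $C'=C$ and $R=AE$. Up to $\delta$, the communication rate is
\begin{align*}
I(S;R|B')&=H(AE|U_BT)+H(AE|C)\\
&=H(E|TU)+H(UB)-H(C)\\
&=H(E|TU)+H(UE|C).
\end{align*}
The last two lines refer to $\sigma$ and $\CT(\sigma)$, and the last uses the purity of $BCE$ given $u$. Up to $\delta$, the net entanglement cost is
\begin{equation}
H(S|C)=H(UET)-H(C). \label{ebits}
\end{equation}

\emph{Step 3.} By (iii), the map $u^n\mapsto(s,m,k)$ is injective on a set of probability tending to one. Each party may therefore relabel its copy of $\ket{u^n}$ as $\ket{s,m,k}$. Alice and Bob measure their $k$ registers in the Fourier basis and tell Charlie the outcomes. This costs Bob $nR_k$ bits. Charlie removes the resulting phases using his own copy of $k$. Given $s$, the state is now
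\[\sum_m\sqrt{p(m|s)}\ket m^G\ket m^{G_B}\ket m^{G_C}\ket{\Theta_{sm}}.\]
Here $\Theta_{sm}$ purifies the conditional state $\sigma_{sm}^{E^nT^n}$, and Charlie holds the entire purifying system.

Fix a purification $\Theta$ of $(\sigma^{ET})^{\ox n}$. Controlled on $(s,m)$, Charlie applies the unitary from Uhlmann's theorem that brings $\Theta_{sm}$ closest to $\Theta$. The overlap with $\ket{\Gamma_Q}\ket\Theta$ becomes
\[\sum_m\sqrt{2^{-nQ}p(m|s)\,F\big(\sigma_{sm}^{E^nT^n},(\sigma^{ET})^{\ox n}\big)}.\]
This is the root fidelity between the state of $mE^nT^n$ given $s$ and its ideal version. By (ii), its average over $s$ tends to one.

Since $H(E|TU)+I(U;ET)=H(E|T)+I(U;T)$, Bob's total rate is within $3\delta$ of the right side of (\ref{genr}). It remains to remove Alice's announcements. Her operations act only on $A^n$ and depend on no messages, so she can perform them before using the channel. Some outcome gives at least the average fidelity with the target, which we take to include the returned ebits. She prepares the corresponding state directly, and the outcome becomes part of the code. \qed

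\pf{Theorem~\ref{theo:copier}}{Coding theorem}
Fix $p$, $\CT$ and $0<R<H(X|ET)$. By Proposition~\ref{prop:bin}(b) and Lemma~\ref{lem:af}, there are functions $U=g(X^\ell)$ with $2^{\ell R}$ values such that
\[H(U)=\ell R-o(\ell),\qquad I(U;E^\ell T^\ell)=o(\ell).\]
Apply the preceding coding theorem to $\CN^{\ox\ell}$ and $\CT^{\ox\ell}$, with
\[\ket{\phi_u}=\sum_{x^\ell}\sqrt{p(x^\ell|u)}\ket{x^\ell}.\]
By (\ref{diag}), the state of $UB^\ell E^\ell$ is the same as if $X^\ell$ had been drawn classically. Both receivers can read $U$, so $I(U;B^\ell)=H(U)$ and
\[H(UE^\ell|C^\ell)=-H(E^\ell|B^\ell U)=-\ell H(E|B).\]
The right sides of (\ref{genQ}) and (\ref{genr}) are thus $\ell R-o(\ell)$ and $\ell[H(E|T)-H(E|B)]+o(\ell)$. Now let $\ell\to\infty$. \qed

\medskip
The next lemma gives a case in which these codes only borrow their entanglement.
\begin{lem}\label{lem:unassisted}
For a dephasing copier, every nonnegative pair satisfying (\ref{deph}) with pure states $\rho_x^T$ lies in $\CG_0(\CN)$.
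\end{lem}
\noindent\emph{Proof.}
We may assume $H(X|ET)>0$. In the last proof, $H(C^\ell)=\ell H(XE)$ and $H(U)\leq\ell H(X|ET)$. The cost (\ref{ebits}) per block is therefore at most
\[\ell[H(X|ET)+H(ET)-H(XE)]=\ell H(T|X)=0.\]
A code on $n$ blocks thus needs at most $cn$ ebits, for a constant $c$, and returns all but $\delta n$ of them. Running it a fixed number $J$ of times in succession requires a stock of $(c+J\delta)n$ ebits, and the total error still vanishes as $n\to\infty$.

To create the stock, Alice repeatedly sends $\sum_x\sqrt{p(x)}\ket x$. The receivers obtain a state with $-H(B|C)=H(X|E)>0$. From it they distill ebits at a positive rate, with communication from Bob at a finite rate \cite{dw}. The overhead per block, both in channel uses and in bits, is $O(c/J+\delta)$, which can be made arbitrarily small. \qed

\subsection{Converse theorems}
The converses rest on the following bound on how much correlation an instrument can remove when its user discards nothing.
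\begin{lem}\label{lem:shed}
Let $K_1,\dots,K_N$ be operators from $B$ to $F$ with mutually orthogonal ranges and $\sum_wK_w^\dagger K_w=\mathbb I$. For any state $\rho^{RB}$, the state $\omega^{RF}=\sum_wK_w\rho K_w^\dagger$ satisfies
\[H(R|F)_\omega-H(R|B)_\rho\leq\log N.\]
\end{lem}
\noindent\emph{Proof.}
Apply the isometry $\sum_wK_w\ox\ket w^W$ to $\rho$. The left side equals
\[I(R;W|F)=H(W|F)-H(W|RF),\]
and $-H(W|RF)\leq\log N$. The operator $K=\sum_wK_w$ is also an isometry, and $\omega^F$ is a pinching of $K\rho^BK^\dagger$. Hence $H(F)\geq H(B)=H(WF)$, so $H(W|F)\leq0$. \qed

\pf{Theorem~\ref{theo:general}}{Multi-letter converse}
Take $(Q,r,n,\epsilon_n)$ codes with $\epsilon_n\to0$. Expanding
\[\ket\Upsilon=\sum_u\sqrt{p(u)}\ket u^G\ket{\phi_u}^{A'^n}\]
defines an ensemble, with $U$ the result of measuring $G$. Dilate Bob's instrument to operators $K_w$ from $B^nB_0$ to $G_BT$, where $T$ holds a copy of the outcome $w$ and everything that he would have discarded. Appending $B_0$, applying these operators and tracing out $G_B$ defines a channel $\CT^{B^n\to T}$.

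By Uhlmann's theorem, the final state of $GG_BG_CTE^n$ is within trace distance $2\sqrt{\epsilon_n}$ of $\Gamma_Q\ox\tau^{TE^n}$ for some $\tau$. Charlie's decoder does not affect $GG_BTE^n$. Since $\log|GE^n|=O(n)$, Lemma~\ref{lem:af} gives
\begin{align}
H(U|E^nT)&\geq nQ-o(n), \label{c1}\\
H(U|B^n)\leq H(U|G_B)&\leq o(n), \label{c2}\\
H(GE^n|G_BT)&\geq H(E^n|T)-o(n). \label{c3}
\end{align}
The first two lines show that $I(U;B^n)-I(U;E^nT)\geq nQ-o(n)$. As $H(U)\leq nQ$, the first also shows that $I(U;T)=o(n)$.

Now apply Lemma~\ref{lem:shed} with $R=GE^n$. The system $B_0$ is independent of $GB^nE^n$, and $GB^nC^nE^n$ is pure. Therefore
\begin{align*}
nr&\geq H(GE^n|G_BT)-H(GE^n|B^n)\\
&\geq H(E^n|T)+H(B^n)-H(C^n)-o(n)\\
&\geq H(E^n|T)+H(UB^n)-H(C^n)-o(n)\\
&=H(E^n|T)+H(UE^n|C^n)-o(n).
\end{align*}
The second line uses (\ref{c3}), the third uses (\ref{c2}), and the last uses purity given $u$. So $(Q,r)$ is within $o(1)$ of $\frac1n\CG^{(1)}(\CN^{\ox n})$. \qed

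\pf{Theorem~\ref{theo:copier}}{Single-letter converse}
Consider an ensemble and a channel $\CT^{B^n\to T}$ defining a point of $\CG^{(1)}(\CN^{\ox n})$. Put $p(x^n|u)=|\langle x^n|\phi_u\rangle|^2$. By (\ref{diag}), the state of $UB^nE^n$ is a marginal of
\[\bigoplus_{u,x^n}p(u)p(x^n|u)\psi_{x^n}^{B^nE^n}.\]
Here $B^n$ is prepared from $X^n$, so $H(U|X^n)\leq H(U|B^n)$. The right side of (\ref{genQ}) is thus at most
\[H(UX^n|E^nT)-H(U|X^n)\leq H(X^n|E^nT).\]
Also,
\begin{align*}
H(UE^n|C^n)&\geq H(E^n|C^nU)\\
&=-H(E^n|B^nU)\geq-H(E^n|B^n).
\end{align*}
The right side of (\ref{genr}) is thus at least $H(E^n|T)-H(E^n|B^n)$.

Let $T_i$ consist of $T$, $X^{i-1}$ and all $E_j$ with $j\neq i$. Then
\begin{align}
H(X^n|E^nT)&=\sum_iH(X_i|E_iT_i),\nonumber\\
H(E^n|T)&\geq\sum_iH(E_i|T_i), \label{letters}\\
H(E^n|B^n)&=\sum_iH(E_i|B_i).\nonumber
\end{align}
The first line is the chain rule. The second also uses strong subadditivity. The third holds because $X_i$ can be read from $B_i$ and the state is a product given $X^n$.

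Let $S$ be uniform on $\{1,\dots,n\}$, and set $XBE=X_SB_SE_S$ and $T'=ST_S$. The system $T'$ is the output of the following channel on $B$. Read $x$, sample $(S,X^n)$ conditioned on $X_S=x$, prepare $\psi_{X_j}^{B_jE_j}$ for every $j\neq S$, place the input in position $S$, and apply $\CT$. The three sums in (\ref{letters}) equal $nH(X|ET')$, $nH(E|T')$ and $nH(E|B)$. For the last, note that $H(E|B)=\sum_xp(x)H(E|B)_{\psi_x}$ is linear in $p$. Hence every point of $\frac1n\CG^{(1)}(\CN^{\ox n})$ satisfies (\ref{single}), and Theorem~\ref{theo:general} finishes the proof. \qed

\subsection{The two ends of the trade-off}
Since the dimension of $T$ is unrestricted, we need estimates that do not depend on it.

\pf{Theorem~\ref{theo:ends}}{Part (a)}
Suppose that $\kappa$ inputs have the same $\rho_x^E$. Charlie can read $x$ coherently and then rotate his purification of $\rho_x^E$ into a fixed one. Sending half of a maximally entangled state on these inputs thus gives rate $\log\kappa$, with no error and no assistance.

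For the converse, let $J$ record which of the distinct states $\rho_X^E$ occurs. Then $H(X|ET)\leq\log\kappa+H(J|T)$. Let $E^k$ consist of $k$ copies of $\rho_X^E$. Because $I(X;E^k|T)=H(E^k|T)-kH(E|X)$,
\begin{align*}
H(J|T)&\leq I(X;E^k|T)+H(J|E^k)\\
&\leq kI(X;E|T)+\eta_k,
\end{align*}
where $\eta_k=\max_pH(J|E^k)$. Finitely many distinct states can be told apart from many copies with vanishing worst-case error, so $\eta_k\to0$ by Fano's inequality. By Theorem~\ref{theo:copier}, every $(Q,r)\in\CG(\CN)$ satisfies $Q\leq\log\kappa+kr+\eta_k$ for all $k$. Set $r=0$ and let $k\to\infty$. \qed

\medskip
For part (b), we use the theorem of Fawzi and Renner \cite{fr}: every state $\rho^{TXE}$ admits a channel $\mathcal R^{E\to XE}$ with
\[F\big(\rho^{TXE},\mathcal R(\rho^{TE})\big)\geq2^{-I(X;T|E)}.\]

\pf{Theorem~\ref{theo:ends}}{Part (b)}
Achievability is Lemma~\ref{lem:unassisted} with trivial $T$. No larger rate is possible, since $H(X|ET)\leq H(X|E)$.

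Suppose that $(Q_{\max},r)\in\CG(\CN)$. There is then a sequence of states as in (\ref{deph}) along which $H(X|ET)\to Q_{\max}$ and $\limsup I(X;E|T)\leq r$. Passing to a subsequence, the distributions of $X$ converge to a maximizer $p$, and $I(X;T|E)\to0$. Since
\[I(X;E|T)\geq I(X;E)-I(X;T),\]
it is enough to show that $I(X;T)\to0$.

Applying $\mathcal R$ and measuring its output $X$ defines a POVM on $E$. Along a further subsequence, these POVMs converge to some $\{\Lambda_y\}$. Put $P(y|x)=\tr\Lambda_y\rho_x^E$. The fidelity bound implies that for each $y$,
\begin{equation}
\Big\|p(y)\rho_y^T-\sum_xp(x)P(y|x)\rho_x^T\Big\|_1\to0, \label{harmonic}
\end{equation}
where only the states $\rho_x^T$ vary along the sequence.

Taking traces shows that $p$ is stationary for $P$. Its support is therefore a union of closed irreducible classes. The POVM would perfectly distinguish states $\rho_x^E$ from different classes, so by hypothesis there is only one class. Hence the reversed chain $\widetilde P(x|y)=p(x)P(y|x)/p(y)$ is irreducible on the support of $p$.

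Iterating (\ref{harmonic}) gives $\|\rho_y^T-\sum_x\widetilde P^j(x|y)\rho_x^T\|_1\to0$ for each fixed $j$ and each $y$ in the support. The Ces\`aro averages of $\widetilde P^j(\cdot|y)$ converge to $p$, so $\|\rho_y^T-\sum_xp(x)\rho_x^T\|_1\to0$. Inputs outside the support have vanishing probability. Thus $\|\rho^{XT}-\rho^X\ox\rho^T\|_1\to0$, and Lemma~\ref{lem:af} gives $I(X;T)\to0$. \qed

\section{Exact region for the qubit copier}\label{sec:qubit}
For $\CN_q$, we can carry out the optimization over auxiliary systems of all dimensions. The optimal $T$ is a qubit in one of two pure states.
\begin{theo}\label{theo:qubit}
Let $0<q<1/2$. Both $\CG(\CN_q)$ and $\CG_0(\CN_q)$ equal the set of nonnegative pairs that satisfy (\ref{curve}) for some $0\leq y\leq1$. For $0<y<1$, the pair $\big(b(\lambda y),b(y)-b(\lambda y)\big)$ lies outside the closure of the region obtained from (\ref{deph}) with classical $T$.
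\end{theo}
The same argument answers a bipartite question.
\begin{cor}\label{cor:epr}
Suppose that Bob and Charlie share many EPR pairs, each independently phase flipped with probability $0<q<1/2$, and no other entanglement. Let $Q$ be the number of ebits distilled per pair and $r$ the number of bits sent per pair, one way from Bob to Charlie. The closure of the set of pairs $(Q,r)$ achievable with vanishing error is given by (\ref{curve}).
\end{cor}

\subsection{Optimizing the auxiliary system}
The optimization is a problem of information combining with quantum side information, a subject studied by Hirche and Reeb \cite{hr}. We reduce it to Mrs.~Gerber's lemma \cite{wz} by showing that, along a line segment of states, quantum entropy behaves like classical entropy. Frenkel's integral formula \cite{frenkel} expresses the same phenomenon. We give a direct proof using the resolvent integrals of Lesniewski and Ruskai \cite{lr}.
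\begin{lem}\label{lem:line}
Let $\xi_t=\xi+t\Delta$ be states for $-1\leq t\leq1$, and suppose that $f(t)=H(\xi_0)-H(\xi_t)$ is even. Then there is a random variable $Y\in[0,1]$ with $f(t)=\E b(tY)$ for all such $t$.
\end{lem}
\noindent\emph{Proof.}
Measure both $f$ and $b$ in nats. Restrict to the support of $\xi$, so that $\xi_t>0$ for $|t|<1$. For $s>0$, define maps on matrices by
\[L_s(Z)=\xi Z+sZ\xi,\qquad M_s(Z)=\Delta Z+sZ\Delta.\]
They are self-adjoint for the Hilbert--Schmidt inner product, with $L_s>0$ and $L_s\pm M_s\geq0$. In an eigenbasis of $\xi_t$ with eigenvalues $a_i$,
\begin{align*}
f''(t)&=\sum_{i,j}|\Delta_{ij}|^2\frac{\ln a_i-\ln a_j}{a_i-a_j}\\
&=\int_0^\infty\big\langle\Delta,(L_s+tM_s)^{-1}\Delta\big\rangle\frac{ds}{1+s},
\end{align*}
where the quotient means $1/a_i$ if $a_i=a_j$.

The map $Y_s=L_s^{-1/2}M_sL_s^{-1/2}$ has spectrum in $[-1,1]$, and $v_s=L_s^{1/2}(\mathbb I)/\sqrt{1+s}$ is a unit vector. Moreover,
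\[\Delta=\frac{M_s(\mathbb I)}{1+s}=\frac{L_s^{1/2}Y_sv_s}{\sqrt{1+s}}.\]
Substituting gives
\[f''(t)=\int_0^\infty\Big\langle v_s,\frac{Y_s^2}{1+tY_s}v_s\Big\rangle\frac{ds}{(1+s)^2}.\]
The weight $ds/(1+s)^2$ has total mass one. By the spectral theorem, $f''(t)=\E[Y^2/(1+tY)]$ for a random variable $Y\in[-1,1]$ that does not depend on $t$. Averaging over $\pm t$ yields
\[f''(t)=\E\frac{Y^2}{1-t^2Y^2}=\frac{d^2}{dt^2}\E b(t|Y|).\]
Both $f$ and $\E b(t|Y|)$ have value and slope zero at $t=0$. They therefore agree for $|t|<1$, and at the endpoints by continuity. \qed

\pf{Theorem~\ref{theo:qubit}}{The region}
Take $X$ uniform and let the $\rho_x^T$ be pure states with overlap $y$. Then $H(X|T)=b(y)$ and $H(X|ET)=b(\lambda y)$. By Lemma~\ref{lem:unassisted}, the pairs in (\ref{curve}) lie in $\CG_0(\CN_q)$.

For the converse, take any $p(x)$ and $\rho_x^T$, with purifications $\ket{\tau_x}^{TT'}$. Let $\xi_t$ be the state of $XT'$ in
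\[\sum_x\sqrt{p(x)}\ket x^X\ket{\tau_x}^{TT'}\ket{e_x(t)}^E,\qquad\langle e_0(t)|e_1(t)\rangle=t.\]
Its diagonal blocks are constant and its off-diagonal blocks are proportional to $t$. A phase flip on $X$ exchanges $\xi_t$ and $\xi_{-t}$, so Lemma~\ref{lem:line} applies. In terms of the cq state in (\ref{deph}), we have $H(\xi_0)=H(XT)=H(XET)$, $H(\xi_1)=H(T)$ and $H(\xi_\lambda)=H(ET)$. Consequently,
\begin{align*}
H(X|T)&=f(1)=\E b(Y),\\
H(X|ET)&=f(\lambda)=\E b(\lambda Y).
\end{align*}

Mrs.~Gerber's lemma says that $b(\lambda y)$ is a concave function of $b(y)$. The concavity is strict, because the slope is $\lambda\artanh(\lambda y)/\artanh(y)$. This is a ratio of power series with positive coefficients whose termwise ratios strictly decrease, so it strictly decreases in $y$. Choose $y$ with $b(y)=\E b(Y)$. Jensen's inequality gives
\begin{equation}
H(X|ET)\leq b(\lambda y),\quad I(X;E|T)\geq b(y)-b(\lambda y), \label{jensen}
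\end{equation}
with equality only if $Y=y$ almost surely. The set defined by (\ref{curve}) is closed, so it contains $\CG(\CN_q)$ by Theorem~\ref{theo:copier}. \qed

\pf{Theorem~\ref{theo:qubit}}{Classical auxiliary systems}
If $T$ is classical, then $f$ is an average of the functions
\[f_a(t)=h(a)-H\begin{pmatrix}a&t\sqrt{a(1-a)}\\t\sqrt{a(1-a)}&1-a\end{pmatrix},\]
where $a$ is the conditional probability of $X=0$. The pairs $(H(X|ET),I(X;E|T))$ then form the convex hull of a compact curve. The region for classical $T$ is therefore already closed.

Suppose that it contains the boundary point with parameter $y_0\in(0,1)$. Both $b(\lambda y)$ and $b(y)-b(\lambda y)$ strictly increase with $y$. Hence (\ref{jensen}) forces $y=y_0$ and must hold with equality. It follows that $f(t)=b(ty_0)$, which is nonzero and has finite slope at $t=1$. But $f_a$ vanishes identically for $a\in\{0,1\}$. For all other $a$, it has slope $+\infty$ at $t=1$, where an eigenvalue of the matrix tends to zero linearly. This is a contradiction. \qed

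\subsection{Distilling dephased EPR pairs}
\pf{Corollary~\ref{cor:epr}}{Coding theorem and converse}
Each pair has the purification $2^{-1/2}\sum_x\ket x^B\ket x^C\ket{e_x}^E$. Controlled on $x$, Bob prepares pure states of $T$ with overlap $y$. He keeps $T$ and transfers $B$ by Proposition~\ref{prop:redist}. This costs $I(X;E|T)=b(y)-b(\lambda y)$ bits and gains $-H(B|C)=1-H(ET)=b(\lambda y)$ ebits per pair. The initial stock of ebits is distilled from a small fraction of the pairs and reused, as in Lemma~\ref{lem:unassisted}.

Conversely, dilate Bob's instrument to operators $K_w$ from $B^n$ to $G_BT$ as before, where $G_B$ is now his half of the output. The state of $B^nE^n$ is cq, so we may adjoin its label $X^n$. In a good protocol, $G_B$ is nearly maximally mixed and independent of $E^nT$. By Lemmas~\ref{lem:af} and~\ref{lem:shed},
\begin{align*}
nQ-o(n)&\leq H(G_B|E^nT)\\
&\leq H(X^n|E^nT)+H(G_B|X^nT),\\
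nr+o(n)&\geq H(E^n|T)-H(E^n|B^n).
\end{align*}
Given $x^n$ and the outcome $w$, which is recorded in $T$, the state of $G_BT$ is pure. So $H(G_B|X^nT)\leq0$. The bounds now reduce to (\ref{curve}) by (\ref{letters}) and (\ref{jensen}). \qed

\section{A lower bound for two-way communication}\label{sec:twoway}
A \emph{two-way code} is defined as in Section~\ref{sec:region}, except that Bob and Charlie may exchange classical messages for any number of rounds, with at most $2^{nr}$ possible transcripts. They still share unlimited entanglement. The preceding converses do not cover such codes, but a different argument shows that linear communication remains necessary.
\begin{theo}\label{theo:twoway}
Let $V\ket x=\ket x^B\ket x^C\ket{e_x}^E$ have $d$ inputs. Suppose that $|\langle e_x|e_{x'}\rangle|\leq\lambda$ for all $x\neq x'$, where $0<\lambda<1$. If
\begin{equation}
r<\frac{\log(1/\lambda)}{\log(1/a)}\Big[Q-\log\big(1+(d+1)a\big)\Big] \label{twoway}
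\end{equation}
for some $0<a<1$, then the fidelity of two-way codes with rates $(Q,r)$ tends to zero exponentially in $n$.
\end{theo}
For every $Q>0$, a small enough $a$ makes the right side positive. For the qubit copier at a fixed rate $0<Q<1$, the lower bound is of order $q$ as $q\to0$. So is the one-way cost in (\ref{curve}), which equals $b(y_0/\lambda)-b(y_0)$ with $b(y_0)=Q$. In this regime, interaction saves at most a factor that depends on $Q$.

As in Razborov's communication lower bound \cite{razborov}, we treat the acceptance probability as a polynomial and control it by the amount of communication. Our variable is the coherence that survives the channel.

\pf{Theorem~\ref{theo:twoway}}{Interpolation in the noise}
For complex $t$, let $\CN^{(t)}$ be the linear map that agrees with $\CN$ on each $\ket x\bra x$ and with $t\CN$ on each $\ket x\bra{x'}$ with $x\neq x'$. Fix a code. Substituting $\CN^{(t)}$ for $\CN$ in its fidelity gives a polynomial $F(t)$, and we must bound $F(1)$. We first bound $F$ on two circles.

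\emph{The circle $|t|=a$.} Since $\CN^{(t)}=t\CN+(1-t)\CN^{(0)}$,
\[F(t)=\sum_{\CS\subseteq\{1,\dots,n\}}t^{|\CS|}(1-t)^{n-|\CS|}F_\CS,\]
where $F_\CS$ is the fidelity when $\CN$ acts on the positions in $\CS$ and $\CN^{(0)}$ acts on the others. The channel $\CN^{(0)}$ measures its input. The final state therefore has Schmidt number at most $d^{|\CS|}$ between Alice and the two receivers together. Across this cut, $\Gamma_Q$ is maximally entangled of rank $2^{nQ}$, so $0\leq F_\CS\leq d^{|\CS|}2^{-nQ}$ \cite{th}. Hence
\begin{equation}
|F(t)|\leq2^{-nQ}\big(1+(d+1)a\big)^n,\qquad|t|=a. \label{inner}
\end{equation}

\emph{The circle $|t|=1/\lambda$.} The receivers' operation has the form $\sum_w\CD_w\ox\CD'_w$, with one term for each transcript and with completely positive, trace nonincreasing factors. In terms of the shift and phase operators $\mathsf X,\mathsf Z$ in dimension $2^{nQ}$,
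\[\Gamma_Q=\E_{i,j,k}\;\mathsf X^i\mathsf Z^{j+k}\ox\mathsf X^i\mathsf Z^{-j}\ox\mathsf X^i\mathsf Z^{-k},\]
with $i,j,k$ uniform. The adjoints of $\CD_w$ and $\CD'_w$ do not increase the operator norm. Pulling $\Gamma_Q$ back through them gives a sum of at most $2^{nr}$ averages of products $K\ox L$, where $K$ is a contraction on $GB^nB_0$ and $L$ is a contraction on $C^nC_0$.

Let $x,z$ range over input strings and write
\[\ket\Upsilon=\sum_x\sqrt{p(x)}\ket{\alpha_x}^G\ket x\]
with unit vectors $\ket{\alpha_x}$. Define operators on $B_0$ and $C_0$ by
\[K_{zx}=\bra{\alpha_z}\bra zK\ket{\alpha_x}\ket x,\qquad L_{zx}=\bra zL\ket x.\]
The vectors $\ket{\alpha_x}\ket x$ are orthonormal, so
\[\sum_xK_{zx}K_{zx}^\dagger\leq\mathbb I,\qquad\sum_zL_{zx}^\dagger L_{zx}\leq\mathbb I.\]
For $|t|=1/\lambda$, the map $(\CN^{(t)})^{\ox n}$ sends $\ket x\bra z$ to $\ket{xx}\bra{zz}$ times a number of modulus at most one. The contribution of $K\ox L$ therefore has modulus at most
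\begin{multline*}
\sum_{x,z}\sqrt{p(x)p(z)}\,\big|\bra\Phi K_{zx}\ox L_{zx}\ket\Phi\big|\\
\leq\sum_{x,z}\sqrt{p(z)}\big\|K_{zx}^\dagger\ket\Phi\big\|\cdot\sqrt{p(x)}\big\|L_{zx}\ket\Phi\big\|\leq1,
\end{multline*}
by two uses of the Cauchy--Schwarz inequality. Hence
\begin{equation}
|F(t)|\leq2^{nr},\qquad|t|=1/\lambda. \label{outer}
\end{equation}

Finally, define $0<\theta<1$ by $\theta\log(1/a)=(1-\theta)\log(1/\lambda)$. Hadamard's three-circle theorem, applied to (\ref{inner}) and (\ref{outer}), gives
\[\tfrac1n\log F(1)\leq(1-\theta)r-\theta\Big[Q-\log\big(1+(d+1)a\big)\Big].\]
The right side is negative under (\ref{twoway}). \qed

\medskip
Several questions remain. We do not know whether interaction improves on (\ref{curve}) at all. For general copiers, we have no bound on the dimension of $T$, and we do not know whether shared entanglement enlarges the region. For the generalized dephasing channels of \cite{yhd} in which Charlie cannot read $x$ perfectly, we have only the regularized formula of Theorem~\ref{theo:general}.

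\end{document}
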